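# How many tables does it take? A sharp computational threshold for data integration with unknown alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data atlas consists of many noisy matrices, each expressing a few unknown directions of a common $r$-dimensional subspace. For a fixed number of matrices, Baharav, Nicol, Irizarry and Ma showed that neither of the two standard estimators of this subspace, Stack-SVD and SVD-Stack, dominates the other. We study the limits of efficient estimation when $r$ and the number of matrices $M$ grow with the dimension. For matrices of equal size and strength, let $\alpha$ be the signal-to-noise ratio of one matrix and $\zeta$ that of the stacked matrix, scaled so that SVD-Stack needs $\alpha>1$ and Stack-SVD needs $\zeta>1$. We construct a polynomial-time estimator that is consistent as soon as $\alpha+\zeta>1$, for every evenly spread alignment. When $\alpha+\zeta<1$ and the alignment is random, we prove that every polynomial of degree $o(r^{1/4})$ has vanishing correlation with the subspace. Both results extend, with a common explicit threshold, to matrices of different sizes, ranks and strengths. For individually undetectable matrices the threshold lies at $M\asymp r^2$, whereas exhaustive search is consistent once $M\gg r$.

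## 1. Introduction

A single-cell atlas collects expression matrices from many tissues and donors. One sample expresses a few gene programs, while the atlas as a whole spans many. The analyst wants the span of all programs without being told which are active where. Baharav, Nicol, Irizarry and Ma [3] formalize such problems by the *partially aligned* model

$$X_i=U_i\Theta_i(VR_i)^\top+E_i\in\mathbb R^{n_i\times d},\qquad i=1,\dots,M. \tag{1}$$

The target is the column space of $V\in\mathbb R^{d\times r}$. The unknown *alignment* $R_i$ selects the directions present in table $i$.

They compute the exact performance of two estimators when $n_i/d$ converges and $M,r$ are fixed. Stack-SVD takes an SVD of the concatenated tables. SVD-Stack takes an SVD of each table and combines the singular vectors. Weighted Stack-SVD is the better method when all tables share one direction. Under misalignment each has a weakness: stacking dilutes a direction with the noise of tables that lack it, and separate SVDs lose every component below the spectral threshold of [4]. That paper leaves open both the regime of growing $M$ and optimality among broader classes of procedures. This raises the question of how many weak, misaligned tables an efficient method needs.

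Existing theory does not answer it. Optimal stacking weights are known for fully shared components [3, 8], and minimax rates for several shared-subspace models appear in [12, 17, 21]. Sharp spectral thresholds are known for a fixed number of correlated views [6, 20]. For the canonical priors in [20] they coincide with the information-theoretic thresholds. The closest hardness result is due to Agterberg [1], who finds a statistical-computational gap for many symmetric matrices. That result concerns rates at bounded rank, and its hard instance has rank one and unknown signs. In (1) the signal Gram matrices are positive semidefinite, so signs cannot cancel. The difficulty comes instead from the alignments, as $r$ grows.

Our contributions are as follows; see also Table 1.

- **An estimator that passes both classical thresholds.** Stack-SVD-Stack pools the tables to reduce the dimension, takes SVDs of each reduced table, and pools again. It is consistent when an explicit number $\rho$ exceeds one (Theorem 1). For identical tables $\rho=(\alpha+\zeta)^2$, so the signal-to-noise ratios of the two classical methods add.
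- **A matching lower bound.** If $\rho<1$, all polynomials of degree $o(r^{1/4})$ fail under a random alignment. We find their best correlation with the target, including its leading constant (Theorem 2).
- **A quadratic gap.** For individually undetectable tables, $\rho>1$ requires $M$ of order $r^2$. Exhaustive search needs only $M/r\to\infty$ (Proposition 1).

| Method | Condition | Limiting performance |
|---|---|---|
| SVD-Stack [3] | $\alpha>1$ | $1$ (otherwise $0$) |
| Stack-SVD [3] | $\zeta>1$ | $1-\zeta^{-2}$ (otherwise $0$) |
| Stack-SVD-Stack | $\alpha+\zeta>1$ | $1$ |
| Any polynomial of degree $o(r^{1/4})$ | $\alpha+\zeta<1$ | correlation $0$ |
| Exhaustive search | $M/r\to\infty$ | $1$ |

*Table 1. Identical rank-one tables with strength $\theta$ and aspect ratio $c$, where $\alpha=\theta^2/\sqrt c$ and $\zeta=\alpha\sqrt M/r$. The first two rows evaluate the formulas of [3, Section 7], in which $d\to\infty$ first. The other rows are joint limits.*

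Both theorems reduce to one sum over noncrossing partitions, the moment-cumulant formula of free probability [13]. A related Marchenko–Pastur edge governs sums of random product projections [2]. Our estimator builds on the walk polynomials of [9], Gaussian cloning [5], and bias removal by imaginary noise [14]. Our lower bound starts from the cumulant inequality of Schramm and Wein [15], which we evaluate by a genus expansion. See [16, 18] for low-degree estimation bounds in other models. The new steps are the noncrossing matrix polynomial, its conversion into a consistent estimator, and the control of the expansion at growing degree.

Section 2 gives the model and the estimator. Sections 3 and 4 state the upper and lower bounds, Section 5 compares methods, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2. Problem formulation

We write $[M]=\{1,\dots,M\}$, and $\mathbb O(a,b)$ for the $a\times b$ matrices with orthonormal columns. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. A partition of $[k]$ is *noncrossing* if there are no $p_1<p_2<p_3<p_4$ with $p_1,p_3$ in one block and $p_2,p_4$ in another. These partitions form the set $\mathrm{NC}(k)$.

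### 2.1 Model setup

In (1), $V\in\mathbb O(d,r)$, $R_i\in\mathbb O(r,r_i)$, $U_i\in\mathbb O(n_i,r_i)$, and $\Theta_i$ is positive and diagonal. All noise entries are independent $\mathcal N(0,1/d)$. Put $S_i=X_i-E_i$ and $P=VV^\top$. The *performance* of $\hat V\in\mathbb O(d,r)$ is

$$\operatorname{perf}(\hat V)=r^{-1}\|\hat V^\top V\|_F^2\in[0,1].$$

An estimator is *consistent* if its performance tends to one in probability.

**Assumption 1 (scaling).** We have $r\to\infty$ and $r/d\to0$. The tables form a fixed number of known groups $I_g$, with $|I_g|/r^2\to\gamma_g\in(0,\infty)$. Tables in group $g$ have a fixed rank $r_g$ and $n_g$ rows, where $n_g/d\to c_g\in(0,\infty)$. Uniformly over $i\in I_g$, the matrix $\Theta_i$ converges to $\operatorname{diag}(\theta_{g1},\dots,\theta_{gr_g})$, where $\theta_{g1}\ge\dots\ge\theta_{gr_g}>0$.

Set $t_{g,m}=\sum_j\theta_{gj}^{2m}$. We write $c_i$, $\theta_{ij}$ and $t_{i,m}$ for the values in the group of table $i$.

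**Assumption 2 (balance).** For every group $g$ and every fixed integer $m\ge1$,

$$\Big\|\frac r{|I_g|}\sum_{i\in I_g}R_i\Theta_i^{2m}R_i^\top-t_{g,m}I_r\Big\|\to0 .$$

For rank-one tables this says that each group spreads its signal evenly over the subspace. It holds in probability for independent uniform $R_i$, because $|I_g|\gg r$. No randomness or incoherence is required of $V$, $U_i$ or $R_i$.

### 2.2 The threshold

Let $\lambda_{gjj'}=\theta_{gj}^2\theta_{gj'}^2/c_g$ and $\Lambda=\max_g\theta_{g1}^4/c_g$. Define

$$\rho=\min_{0<y<1/\Lambda}\Big\{\frac1y+\sum_g\gamma_g\sum_{j,j'}\frac{\lambda_{gjj'}}{1-y\lambda_{gjj'}}\Big\}. \tag{2}$$

This number enters through the sequences

$$\kappa_m=\sum_g\gamma_g\frac{t_{g,m}^2}{c_g^m},\qquad \mu_k=\sum_{\pi\in\mathrm{NC}(k)}\prod_{b\in\pi}\kappa_{|b|},\qquad \mu_0=1 .$$

Splitting a partition at the block containing $1$ gives

$$\mu_k=\sum_{m=1}^k\kappa_m\sum_{k_1+\dots+k_m=k-m}\mu_{k_1}\cdots\mu_{k_m}. \tag{3}$$

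Let $\varphi(y)=1+\sum_{m\ge1}\kappa_my^m$, so that $\rho=\min_y\varphi(y)/y$. By (3), the series $q(z)=\sum_k\mu_kz^k$ solves $q=\varphi(zq)$. Lagrange inversion gives $\mu_k=(k+1)^{-1}[y^k]\varphi^{k+1}$. The coefficients of $\varphi$ are positive and the minimum in (2) is interior, so $\mu_k\sim\mathrm{const}\cdot k^{-3/2}\rho^k$ by [7, Theorem VI.6]. We use only

$$\mu_k\le\varphi(y)^{k+1}y^{-k}\quad(0<y<1/\Lambda),\qquad \mu_k^{1/k}\to\rho. \tag{4}$$

### 2.3 The estimator

Define weights $\omega_{i,m}=t_{i,m}/(rc_i^m)$. For real or complex matrices $x=(x_1,\dots,x_M)$, let $B_i=x_i^\top x_i$, with no conjugation. Set $F_0=I_d$ and

$$F_k(x)=\sum_{\pi\in\mathrm{NC}(k)}\ \sum_{\iota:\pi\to[M]}\Big(\prod_{b\in\pi}\omega_{\iota(b),|b|}\Big)B_{\iota_1}\cdots B_{\iota_k}. \tag{5}$$

Here $\iota$ labels each block with a table, and $\iota_p$ is the label of the block containing $p$. The matrix $F_k$ is symmetric, and $F_1$ is a weighted Stack-SVD matrix. As in (3),

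$$F_k=\sum_{m=1}^k\ \sum_{k_1+\dots+k_m=k-m}\ \sum_i\omega_{i,m}B_iF_{k_1}B_iF_{k_2}\cdots B_iF_{k_m}. \tag{6}$$

For fixed $k$, computing $F_k$ therefore takes $O(M)$ matrix products.

**Algorithm (Stack-SVD-Stack).** The tuning parameters are an integer $k$ and a number $\tau>1$. Let $G,G',G_1,G_2,\dots$ be independent simulated copies of the noise $(E_1,\dots,E_M)$.

1. *Clone.* Form $X^{(0)}=X+\sqrt{\tau-1}\,G$ and
$$X^{(1)},X^{(2)}=X-\frac{G}{\sqrt{\tau-1}}\pm\sqrt{\frac{\tau}{\tau-1}}\,G'.$$
These are independent with mean $S$. Their noise variances are $\tau/d$, $\tau'/d$ and $\tau'/d$, where $\tau'=2\tau/(\tau-1)$.
2. *Stack.* Compute
$$A=\operatorname{Re}\ 4^{-k}\sum_{h=1}^{4^k}F_k\big(X^{(0)}+\mathrm i\sqrt\tau\,G_h\big).$$
For $0\le\ell\le L:=k^2$, let $\Pi_\ell$ project onto the eigenvectors of $A$ for its $d_\ell=\lceil4^{-\ell}d\rceil$ eigenvalues of largest modulus.
3. *SVD.* For each table, collect the top $r_i$ left singular vectors of $X_i^{(1)}\Pi_\ell$ for all $\ell\le L$. Let $\hat U_i$ be an orthonormal basis of their span.
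4. *Stack.* Concatenate the matrices $\hat U_i^\top X_i^{(2)}$ vertically. Return the top $r$ right singular vectors $\hat V$.

For fixed $k$ the cost is $O(Md^3)$, the same order as a full SVD of every table. The algorithm uses $r$ and the group parameters, but not the alignments.

## 3. Analysis of Stack-SVD-Stack

The results are simplest for identical tables.

**Corollary 1.** *Suppose there is one group, with aspect ratio $c$, rank $s$, all strengths equal to $\theta$, and $M/r^2\to\gamma$. Put*

$$\alpha=\theta^2/\sqrt c,\qquad \zeta=s\alpha\sqrt\gamma .$$

*If $\alpha+\zeta>1$, a polynomial-time estimator is consistent under Assumptions 1 and 2. If $\alpha+\zeta<1$, every polynomial of degree $o(r^{1/4})$ has vanishing correlation with $P$ under the prior of Section 4.*

Indeed, by Cauchy–Schwarz the minimum of $1/y+\zeta^2/(1-\alpha^2y)$ is $(\alpha+\zeta)^2$. So the corollary follows from Theorems 1 and 2.

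A heuristic, not used in the proofs, explains the addition. Suppose pooling has lowered the effective dimension of the programs from $d$ to $d/q$. The squared signal-to-noise ratio of a table then rises from $\alpha^2$ to $\alpha^2q$. Each table gives a better guess of its own program, and pooling these guesses updates $q$ to $(1-\zeta^2/(1-\alpha^2q))^{-1}$. If $\alpha+\zeta<1$, this loop stalls at a fixed point. If $\alpha+\zeta>1$, then $q$ grows until single tables become detectable.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\rho>1$, and fix $1<\tau<\sqrt\rho$. There are $k_0$ and $C$, depending only on $\tau$ and the group parameters, such that for every fixed $k\ge k_0$,*

$$\liminf_{d\to\infty}\ \mathbb E\operatorname{perf}(\hat V)\ge1-C/k .$$

*Consequently, if $k\to\infty$ slowly enough, Stack-SVD-Stack is consistent and costs $Md^{3+o(1)}$ operations.*

The proof is in Appendix A. Its main step shows that $v^\top Av\approx\mu_k$ for typical signal directions $v$, while a typical eigenvalue of $A$ has size at most about $\tau^k\sqrt{\mu_k}$. Signal directions must therefore be strongly overrepresented in the range of some $\Pi_\ell$. Projecting onto that range removes enough noise to make a single table detectable. The ranges still have dimension proportional to $d$, which is why a constant degree suffices.

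**Remark 1.** In the setting of Corollary 1, $F_k$ depends on $\theta$ only through a scalar factor. Given $k$ and $\tau$, the algorithm then needs no knowledge of the signal strength.

## 4. Limits of low-degree estimators

For the lower bound we draw the signal from the Gaussian prior

$$S_i=\sum_{j\le r_i}\theta_{ij}\,u_{ij}(\tilde Va_{ij})^\top,\qquad u_{ij}\sim\mathcal N(0,I_{n_i}/n_i),\quad a_{ij}\sim\mathcal N(0,I_r/r). \tag{7}$$

Here $\tilde V\in\mathbb R^{d\times r}$ has $\mathcal N(0,1/d)$ entries, all variables are independent, and the dimensions scale as in Assumption 1.

This is a prior on model (1), with $V=\tilde V(\tilde V^\top\tilde V)^{-1/2}$. The Gram matrices of $\tilde V$, of $(u_{ij})_j$ and of $(a_{ij})_j$ tend to identities, uniformly in $i$. For each $g$ and $j$, the matrix $r|I_g|^{-1}\sum_{i\in I_g}a_{ij}a_{ij}^\top$ also tends to $I_r$ in operator norm. Hence Assumptions 1 and 2 hold in probability, and Theorem 1 applies to this prior.

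Let $\tilde P=\tilde V\tilde V^\top$. Following [15], define

$$\operatorname{Corr}_{\le D}=\sup_f\frac{\mathbb E\langle f(X),\tilde P\rangle}{\big(r\,\mathbb E\|f(X)\|_F^2\big)^{1/2}},$$

where $f$ ranges over nonzero $d\times d$ matrices whose entries are polynomials of degree at most $D$ in the data. Since $\mathbb E\|\tilde P-P\|_F^2=r(r+1)/d$, replacing $\tilde P$ by $P$ changes the ratio by $O(\sqrt{r/d})$. After that replacement, the ratio evaluated at a projector $\hat V\hat V^\top$ is its expected performance. The constant $f=I_d$ attains $\sqrt{r/d}$.

**Theorem 2.** *Under the prior (7), the following hold.*

*(a) For every fixed $D$,*
$$\frac dr\operatorname{Corr}_{\le D}^2\to\sum_{0\le k\le D/2}\mu_k .$$

*(b) If $\rho<1$, $D\to\infty$ and $D=o(r^{1/4})$, then*
$$\frac dr\operatorname{Corr}_{\le D}^2\to\sum_{k\ge0}\mu_k<\infty .$$
*In particular, $\operatorname{Corr}_{\le D}\to0$.*

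Below the threshold, polynomials improve on the data-free estimator by only a constant factor. Above it, part (a) shows that this factor is unbounded in $D$, and Stack-SVD-Stack turns that gain into consistency.

The proof, in Appendix B, writes a sum of squared cumulants as a sum over pairs of diagrams. Pairs of identical trees contribute $\mu_k$. Every other pair is obtained from such a pair by a number of local moves proportional to the power of $1/r$ that it loses.

Polynomials of logarithmic degree are the usual proxy for spectral and message-passing methods [9, 15]. Theorem 2 covers them when $r\gg\log^4d$, and it covers polynomially large degrees when $r$ is a power of $d$.

## 5. Relative performance of methods

**Remark 2.** In the setting of Corollary 1, the eigenvalues of $\sum_iR_i\Theta_i^2R_i^\top$ are approximately $\lambda=Ms\theta^2/r$. The formula of [3, Section 7] gives Stack-SVD the performance $(\lambda^2-Mc)_+/(\lambda^2+\lambda)$, which tends to $(1-\zeta^{-2})_+$. If $\alpha<1$, SVD-Stack has performance zero. The critical numbers of tables are then

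$$M_{\text{Stack-SVD}}=\frac{r^2}{s^2\alpha^2},\qquad M_{\text{Stack-SVD-Stack}}=(1-\alpha)^2\frac{r^2}{s^2\alpha^2}.$$

At $\alpha=0.9$, the new estimator becomes consistent with one hundredth of the tables at which Stack-SVD first becomes informative.

Without computational limits, far fewer tables suffice. Let $\hat V_{\rm ex}$ be the matrix $W$ in a maximizer of $\sum_i\|X_iWQ_i\|_F^2$ over $W\in\mathbb O(d,r)$ and $Q_i\in\mathbb O(r,r_i)$. A standard covering argument (Appendix C) gives the following.

**Proposition 1.** *Suppose that $r_i$, $\|\Theta_i\|$ and $n_i/d$ are uniformly bounded, and that $\sum_iS_i^\top S_i\succeq c_0(M/r)P$ for a constant $c_0>0$. If $r=o(\min\{M,d\})$, then $\hat V_{\rm ex}$ is consistent.*

Discarding tables cannot increase $\operatorname{Corr}_{\le D}$. So for identical tables with $\alpha<1$ and any fixed $\varepsilon>0$, estimation is possible but low-degree hard throughout

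$$r\ll M\le(1-\varepsilon)\frac{(1-\alpha)^2}{s^2\alpha^2}\,r^2 .$$

## 6. Discussion

With many misaligned tables, the best order of pooling and factorization is not captured by either classical method. Feeding the pooled data back into each table lowers the threshold to $\rho=1$, and low-degree polynomials cannot lower it further. The transition is abrupt: their correlation vanishes below it, while consistency is efficiently attainable above it.

The results have limitations. Theorem 2 is unconditional for polynomials, but it is only evidence about all efficient algorithms, and low-degree predictions fail in some other problems [10]. We assume Gaussian noise and balanced alignments, and we do not treat $\rho=1$. The algorithm's constants were chosen for the proof, and we make no claim about its finite-sample behavior. A practical iterative version and the threshold for unbalanced alignments are natural next steps.

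# Supplementary Material

In Appendices A and B, $C$ denotes a constant that may change between occurrences. It depends only on $\tau$ and the group parameters, and never on $k$.

## Appendix A. Proofs for Stack-SVD-Stack

Here $k\ge1$ is fixed and $d$ is large. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $k$. Put $K_i=S_i^\top S_i$. The assumptions give $M\le Cr^2$, $\omega_{i,m}\le C^m/r$, and

$$\|S_i\|\le C,\qquad \frac rCP\preceq\sum_iK_i\preceq CrP,\qquad \sum_iK_i^2\preceq CrP. \tag{S1}$$

We use the following inequality, obtained by writing the sum as a block row times a block diagonal matrix times a block column:

$$\Big\|\sum_iY_iT_iY_i'\Big\|\le\max_i\|T_i\|\ \Big\|\sum_iY_iY_i^\top\Big\|^{1/2}\Big\|\sum_iY_i'^\top Y_i'\Big\|^{1/2}. \tag{S2}$$

### A.1 Moments of the pooled matrix

**Lemma 1.** *Under Assumptions 1 and 2, for all large $d$,*

$$\mathbb E\|A\|_F^2\le3\tau^{2k}\mu_kd,\qquad \mathbb E\|AV\|_F^2\le(Ck)^{2k}r,\qquad \mathbb E\|V^\top AV-\mu_kI_r\|_F^2=o(r).$$

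*Proof.* **Step 1: the signal term.** We claim that

$$\|F_k(S)-\mu_kP\|\to0. \tag{S3}$$

Use induction on $k$ in (6). Consider a term with $m\ge2$. By (S1), (S2) and $PK_i=K_i$, each inner factor $F_{k_j}(S)$ with $j<m$ can be replaced by the scalar $\mu_{k_j}$, at a cost of $o(1)$ in operator norm. For every $m\ge1$, Assumption 2 gives $\sum_i\omega_{i,m}K_i^m=\kappa_mP+o(1)$. Applying the induction hypothesis to the last factor and using (3) proves (S3). Note also that $F_k(S)$ has rank at most $r$.

**Step 2: imaginary noise.** Write $X^{(0)}+\mathrm i\sqrt\tau G_h=S+Z_h$. Different entries of these arrays are independent. At a single entry,

$$\mathbb EZ_h^2=0,\qquad \mathbb EZ_h\bar Z_{h'}=\tau(1+\delta_{hh'})/d .$$

Let $Z$ have independent circular complex Gaussian entries with $\mathbb E|Z_e|^2=1/d$. For a homogeneous polynomial $f(Z)=\sum f_{e_1\dots e_p}Z_{e_1}\cdots Z_{e_p}$ with real coefficients, Wick's formula and Cauchy–Schwarz give

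$$\mathbb Ef(Z_h)\overline{f(Z_{h'})}=\tau^p(1+\delta_{hh'})^p\,\mathbb E|f(Z)|^2,\qquad \mathbb E|f(Z)|^2\le\frac{p!}{d^p}\sum f_{e_1\dots e_p}^2. \tag{S4}$$

For $p\le2k$, the average of $f(Z_h)$ over the $4^k$ copies thus has second moment at most $2\tau^p\,\mathbb E|f(Z)|^2$.

Each product in (5) has $k$ *letters* $x_i^\top x_i$, hence $2k$ *slots*. Expand

$$F_k(S+Z)=F_k(S)+\sum_{\emptyset\ne J\subseteq[2k]}\ \sum_{\pi\in\mathrm{NC}(k)}T_{J,\pi}(Z),$$

where $J$ is the set of slots occupied by noise. The term $T_{J,\pi}$ is homogeneous of degree $p=|J|$.

**Step 3: a bound for each term.** Fix $J$, $\pi$ and $H,H'\in\{I_d,P\}$. Call a block of $\pi$ *noisy* if one of its slots lies in $J$, and *quiet* otherwise. Fix the labels of the noisy blocks.

Each product has the form $D_0Z^{[1]}D_1\cdots Z^{[p]}D_p$. Here each $Z^{[t]}$ is the noise in one table or its transpose, and each $D_t$ is a product of signal factors (an identity if empty). The coefficients of the entries of $HT_{J,\pi}H'$ for this labeling are the entries of

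$$\mathcal D=\sum_{\text{quiet labels}}\Big(\prod_{b\text{ quiet}}\omega_{\iota(b),|b|}\Big)HD_0\otimes D_1\otimes\dots\otimes D_pH',$$

multiplied by the weights of the noisy blocks.

We first show $\|\mathcal D\|\le C^k$. Write $D_0\otimes\dots\otimes D_p$ as the ordered product of its signal factors, each acting on its own tensor coordinate. Letters of noisy blocks have fixed labels and norm at most $C$. A letter of a quiet block with label $i$ acts as $K_i$ on one coordinate.

Because $\pi$ is noncrossing, we can sum over quiet blocks from the innermost outwards. A singleton gives $\sum_i\omega_{i,1}K_i$, of norm at most $C$. A block of size $m\ge2$ gives $\sum_i\omega_{i,m}K_iT_iK_i$. Here $T_i$ is the already summed product between the first and last letters of the block, and the two outer factors may act on different coordinates. By (S1) and (S2), this sum has norm at most $C^m\max_i\|T_i\|$. So each block $b$ costs a factor $C^{|b|}$, and $\|\mathcal D\|\le C^k$.

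Next we bound the rank. A nonempty $D_t$ begins with $S_i^\top$ or $S_i$. In the first case its range lies in $\operatorname{col}(V)$. In the second case the preceding slot is noise from the same letter, so $i$ is a fixed label and the range lies in $\operatorname{col}(U_i)$.

Let $\nu$ be the number of tensor factors that contain a signal factor or a $P$. Each has its range in a subspace of dimension at most $r$ that does not depend on the quiet labels. Therefore $\operatorname{rank}\mathcal D\le r^\nu(Cd)^{p+1-\nu}$, and $\|\mathcal D\|_F^2\le C^kr^\nu d^{p+1-\nu}$.

Different labelings of the noisy blocks give different index tuples $(e_1,\dots,e_p)$. Their squared weights sum to at most $C^k$, since $M\le Cr^2$. By (S4),

$$\mathbb E\|HT_{J,\pi}(Z)H'\|_F^2\le C^k(2k)!\;d\,(r/d)^\nu. \tag{S5}$$

We have $\nu\ge1$ if $H'=P$, and $\nu\ge2$ if $H=H'=P$. There are at most $16^k$ pairs $(J,\pi)$. Together with Steps 1 and 2 and $r=o(d)$, this proves the last two claims of the lemma.

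We also have $\nu\ge1$ if $J\ne[2k]$, so those terms have second moment $O(r)=o(d)$. For the first claim it remains to show

$$\mathbb E\|F_k(Z)\|_F^2=(\mu_k+o(1))\,d. \tag{S6}$$

**Step 4: the pure noise term.** Write $F_k(Z)=\sum_{w\in[M]^k}a_wB_w$, where $B_w=B_{w_1}\cdots B_{w_k}$ is evaluated at $Z$. An entry of $B_w$ is a sum over walks of length $2k$ that alternate between columns and rows of the tables $w_1,\dots,w_k$. Two walk monomials are orthogonal unless they have the same multiset of edges. Hence $\mathbb E\operatorname{tr}B_wB_{w'}^*=0$ unless $w'$ is a rearrangement of $w$.

A self-avoiding walk is determined by its edges and its starting point. There are $O(d^{2k})$ other walks, and each contributes $O(d^{-2k})$. So, uniformly in $w$ and $w'$,

$$d^{-1}\mathbb E\operatorname{tr}B_wB_{w'}^*=\mathbb 1\{w=w'\}\prod_pc_{w_p}+o(1).$$

There are $O(r^{2s})$ words with $s$ distinct letters, and each has $a_w=O(r^{-s})$. Let $\ker w$ be the partition of positions by equal letters. Every partition contributing to $a_w$ refines $\ker w$, and the strict refinements contribute $O(r^{-s-1})$. Thus only words with noncrossing $\ker w$ survive, and

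$$d^{-1}\mathbb E\|F_k(Z)\|_F^2=\sum_{\pi\in\mathrm{NC}(k)}\prod_{b\in\pi}\Big(\sum_i\omega_{i,|b|}^2c_i^{|b|}\Big)+o(1).$$

Since $\sum_i\omega_{i,m}^2c_i^m\to\kappa_m$, this is (S6). ∎

### A.2 Proof of Theorem 1

**Step 1: most tables are good.** Let $V_i=VR_i$, and let $C_1$ be the constant in Lemma 1. Call table $i$ *good* if

$$\|V_i^\top AV_i-\mu_kI\|\le\mu_k/2\qquad\text{and}\qquad\|AV_i\|\le k(C_1k)^k .$$

The assumptions imply $\sum_iR_iR_i^\top\preceq CrI_r$. Hence $\sum_i\|TR_i\|_F^2\le Cr\|T\|_F^2$ for every matrix $T$ with $r$ columns. Apply this to $T=V^\top AV-\mu_kI$ and to $T=AV$. By Lemma 1, the expected number of bad tables is at most $(C/k^2+o(1))r^2$.

By Markov's inequality, with probability at least $1-C/k-o(1)$ there are at most $r^2/k$ bad tables and

$$\|A\|_F\le\sigma\sqrt d,\qquad\sigma:=k\tau^k\sqrt{\mu_k}.$$

Condition on such an $A$. It is independent of $X^{(1)}$ and $X^{(2)}$.

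**Step 2: some projection retains the signal.** Fix any constant $Q$. We claim that if $k$ is large enough, then for every good $i$ and every unit $v\in\operatorname{col}(V_i)$,

$$\|\Pi_\ell v\|^2\ge Q2^{-\ell}\quad\text{for some }\ell\le L. \tag{S7}$$

On the range of $\Pi_\ell-\Pi_{\ell+1}$, the eigenvalues of $A$ have modulus at most $\|A\|_F/\sqrt{d_{\ell+1}}\le\sigma2^{\ell+1}$. Also $\Pi_0=I$. If (S7) failed, then

$$\frac{\mu_k}2\le v^\top Av\le\sum_{\ell<L}\sigma2^{\ell+1}\|\Pi_\ell v\|^2+\|\Pi_Lv\|\,\|Av\|\le2QL\sigma+\sqrt Q\,2^{-k^2/2}k(C_1k)^k .$$

As $k\to\infty$, the last term tends to zero. By (4) and $\rho>\tau^2$, we also have $\mu_k\to\infty$ and $L\sigma/\mu_k\to0$. This is a contradiction for large $k$.

**Step 3: the local SVDs succeed.** An $a\times b$ standard Gaussian matrix $G$ satisfies, with probability at least $1-4e^{-t}$,

$$\|G\|\le C\sqrt{a+b+t},\qquad\|G^\top G-aI\|\le C\big(\sqrt{a(b+t)}+b+t\big) \tag{S8}$$

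[19, Theorems 4.4.5 and 4.6.1]. Write $Y=X_i^{(1)}=S_i+E^{(1)}$. Take $t=d_\ell$ and a union bound. With probability tending to one, for all $i$ and $\ell$,

$$\|Y\|\le C,\qquad\|U_i^\top E^{(1)}\Pi_\ell\|\le C2^{-\ell},\qquad\Big\|\Pi_\ell\Big(Y^\top Y-K_i-\frac{\tau'n_i}dI\Big)\Pi_\ell\Big\|\le C2^{-\ell}.$$

Let $W$ hold the top $r_i$ right singular vectors of $Y\Pi_\ell$. They lie in the range of $\Pi_\ell$. Since $K_i$ has rank $r_i$, Weyl's inequality bounds the $(r_i+1)$-th eigenvalue of $\Pi_\ell Y^\top Y\Pi_\ell$ by $\tau'n_i/d+C2^{-\ell}$. Using the third bound again,

$$\|S_i(\Pi_\ell-WW^\top)\|^2\le C2^{-\ell}.$$

Let $i$ be good and let $u\in\operatorname{col}(U_i)$ be a unit vector. Then $S_i^\top u=\vartheta v$ with $\vartheta\ge1/C$ and $v$ a unit vector in $\operatorname{col}(V_i)$. Take $\ell$ from (S7). We obtain

$$\|W^\top S_i^\top u\|^2\ge(\vartheta^2Q-C)2^{-\ell}.$$

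Choose $Q$ to be a sufficiently large constant, independent of $k$. This choice fixes $k_0$. The bound on $U_i^\top E^{(1)}\Pi_\ell$ then gives $\|W^\top Y^\top u\|\ge2^{-\ell/2}$.

The columns of $YW$ lie in $\operatorname{col}(\hat U_i)$, so $\|W^\top Y^\top u\|\le C\|\hat U_i^\top u\|$. Since $u$ was arbitrary,

$$U_i^\top\hat U_i\hat U_i^\top U_i\succeq\delta I\quad\text{for every good }i,\qquad\delta:=2^{-L}/C. \tag{S9}$$

**Step 4: the final stack.** Write the final stacked matrix as $\tilde S+\tilde E$, where $\tilde S$ has blocks $\hat U_i^\top S_i$. Given the $\hat U_i$, the matrix $\tilde E$ has $O(r^2)$ rows and independent $\mathcal N(0,\tau'/d)$ entries. By (S8),

$$\|\tilde E\|=O_{\mathbb P}(1+r/\sqrt d)=o_{\mathbb P}(\sqrt r).$$

By (S9), $\tilde S^\top\tilde S\succeq\delta\sum_{i\text{ good}}K_i$. By (S1), the sum over all tables is at least $2c_1rP$ for a constant $c_1>0$. The sum over bad tables has trace at most $Cr^2/k$, so at most $Cr/k$ of its eigenvalues exceed $c_1r$. Therefore at least $(1-C/k)r$ singular values of $\tilde S$ are at least $\sqrt{\delta c_1r}$. Their right singular vectors $V_0$ lie in $\operatorname{col}(V)$.

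Since $\tilde S$ has rank at most $r$, we have $\|\tilde S(I-\hat V\hat V^\top)\|\le2\|\tilde E\|$. Hence

$$\|V_0^\top(I-\hat V\hat V^\top)\|\le\frac{2\|\tilde E\|}{\sqrt{\delta c_1r}}=o_{\mathbb P}(1).$$

On the event of Step 1 this gives $\operatorname{perf}(\hat V)\ge1-C/k-o_{\mathbb P}(1)$. Taking expectations proves the bound for fixed $k$. A diagonal argument gives the statement for slowly growing $k$. ∎

## Appendix B. Proofs for low-degree estimators

A hat on $c_i,\kappa_m,\mu_k,\varphi$ or $\Lambda$ means that $c_g$ and $\gamma_g$ are replaced by their finite values $n_g/d$ and $|I_g|/r^2$.

### B.1 Reduction to diagrams

We use the following result [15, Theorem 2.2 and Section 2.5]. Let $Y=T+Z$, where $Z$ is standard Gaussian and independent of $(x,T)$, and all moments are finite. Then every polynomial $f$ of degree at most $D$ satisfies

$$\big(\mathbb E\,xf(Y)\big)^2\le\mathbb Ef(Y)^2\ \sum_{p=0}^D\frac1{p!}\sum_{e_1,\dots,e_p}\operatorname{cum}(x,T_{e_1},\dots,T_{e_p})^2,$$

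where $\operatorname{cum}$ is the joint cumulant. In [15], $x$ is a function of $T$. Replacing $x$ by $\mathbb E[x\mid T]$ changes neither side.

Apply this with $T=\sqrt d\,S$ to each entry of $\tilde P$, and use Cauchy–Schwarz. Odd orders vanish by the sign symmetry of the $u_{ij}$. Thus

$$r\operatorname{Corr}_{\le D}^2\le\sum_{k\le D/2}\Gamma_k,\qquad\Gamma_k=\frac{d^{2k}}{(2k)!}\sum_{y_\circ,y_\bullet}\ \sum_{e_1,\dots,e_{2k}}\operatorname{cum}(\tilde P_{y_\circ y_\bullet},S_{e_1},\dots,S_{e_{2k}})^2. \tag{S10}$$

An entry $e_p=(i_p,x_p,y_p)$ specifies a table, a row and a column.

Let $\Omega=[2k]\cup\{\circ,\bullet\}$ and $N=k+1$. For perfect matchings of $\Omega$, let $\#(\cdot)$ count the components of their union. A *diagram* is a triple $\sigma=(\mathsf u,\mathsf a,\mathsf v)$ of perfect matchings such that $\#(\mathsf u,\mathsf a,\mathsf v)=1$ and both $\mathsf u$ and $\mathsf a$ contain the *root pair* $\{\circ,\bullet\}$. In this appendix, $|b|$ is half the number of points of a component $b$. Counts of components include the root, and products over components omit it.

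A joint cumulant of products of centered Gaussians is the sum over the Wick pairings that connect all the products [11]. In (7), let $\mathsf u$, $\mathsf a$ and $\mathsf v$ pair the factors $u$, $a$ and $\tilde V$. The root pair represents the summation index in $\tilde P=\tilde V\tilde V^\top$. The index in $[r]$ is constant on $(\mathsf a,\mathsf v)$-cycles, and $(i,j)$ is constant on $(\mathsf u,\mathsf a)$-cycles. Summing over the hidden indices gives

$$\operatorname{cum}(\tilde P_{y_\circ y_\bullet},S_{e_1},\dots,S_{e_{2k}})=\sum_\sigma d^{-N}r^{\#(\mathsf a,\mathsf v)-k}\prod_b\frac{t_{i(b),|b|}}{n_{i(b)}^{|b|}} .$$

Here $b$ ranges over $(\mathsf u,\mathsf a)$-cycles. The sum is over diagrams for which $i_p$ takes a constant value $i(b)$ on each $b$, $x_p$ is constant on $\mathsf u$-pairs, and $y_p$ is constant on $\mathsf v$-pairs.

For two diagrams $\sigma,\sigma'$, let $\beta=\#(\mathsf u,\mathsf a,\mathsf u',\mathsf a')$ and define the *defects*

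$$\delta_u=N-\#(\mathsf u,\mathsf u'),\qquad\delta_v=N-\#(\mathsf v,\mathsf v'),$$

$$\xi=N+1-\beta-\#(\mathsf a,\mathsf v),\qquad\xi'=N+1-\beta-\#(\mathsf a',\mathsf v').$$

Now square the cumulant and sum. Each $(\mathsf v,\mathsf v')$-cycle has a free column. Apart from the root, each $(\mathsf u,\mathsf u')$-cycle has a free row, and each component $B$ of $(\mathsf u,\mathsf a,\mathsf u',\mathsf a')$ has a free table. Collecting powers gives the exact formula

$$\Gamma_k=\frac{r^2}d\,\frac1{(2k)!}\sum_{\sigma,\sigma'}d^{-\delta_u-\delta_v}\,r^{-\xi-\xi'}\prod_B\phi(B), \tag{S11}$$

$$\phi(B)=\frac1{r^2}\sum_i\hat c_i^{\,-|B|-\delta_u(B)}\prod_{b\subseteq B}t_{i,|b|}\prod_{b'\subseteq B}t_{i,|b'|}.$$

Here $b'$ ranges over $(\mathsf u',\mathsf a')$-cycles. The quantity $\delta_u(B)$ is $|B|$ minus the number of $(\mathsf u,\mathsf u')$-cycles in $B$, so that $\sum_B\delta_u(B)=\delta_u$.

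### B.2 Counting diagrams

We need three elementary facts.

**(F1)** A *switch* replaces two pairs of a matching by two other pairs on the same four points. The quantity $\operatorname{dist}(\mathsf m,\mathsf m')=N-\#(\mathsf m,\mathsf m')$ is the least number of switches from $\mathsf m$ to $\mathsf m'$. Indeed, a switch changes the number of cycles by at most one, and some switch increases it unless $\mathsf m=\mathsf m'$. So $\operatorname{dist}$ is a metric, and a ball of radius $t$ has at most $N^{2t}$ elements.

**(F2)** Any three perfect matchings satisfy

$$\#(\mathsf m_1,\mathsf m_2)+\#(\mathsf m_2,\mathsf m_3)+\#(\mathsf m_1,\mathsf m_3)\le N+2\,\#(\mathsf m_1,\mathsf m_2,\mathsf m_3).$$

To see this, glue a disc into every two-colored cycle. The result is a closed surface with $2N$ vertices and $3N$ edges, and each of its components has Euler characteristic at most two.

**(F3)** Suppose two partitions of $\Omega$ have $p$ and $q$ blocks, their join has one block, and they have a common refinement with $s$ blocks. Then $p+q\le s+1$. This holds because the refined blocks are the edges of a connected bipartite multigraph on the $p+q$ blocks.

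For a diagram $\sigma$, let $\mathcal H(\sigma)$ be the connected bipartite multigraph whose vertices are the $(\mathsf u,\mathsf a)$-cycles and the $(\mathsf a,\mathsf v)$-cycles, and whose edges are the $\mathsf a$-pairs. By (F3),

$$0\le\#(\mathsf u,\mathsf a)-\beta\le\xi,\qquad0\le\#(\mathsf u',\mathsf a')-\beta\le\xi'. \tag{S12}$$

In particular, all four defects are nonnegative. Call $\sigma$ a *tree diagram* if $\mathcal H(\sigma)$ is a tree.

**Lemma 2.** $\displaystyle\sum_{\text{tree diagrams}}\ \prod_b\hat\kappa_{|b|}=(2k)!\,\hat\mu_k .$

*Proof.* Hang $\mathcal H(\sigma)$ from the root pair, oriented from $\bullet$ to $\circ$. An oriented $\mathsf a$-pair fixes a direction of travel around the cycle below it. This orders and orients the other $\mathsf a$-pairs of that cycle. Continuing downwards produces a plane tree with $k$ edges, each carrying an ordered pair of points. Conversely, every plane tree with $k$ edges, with any of the $(2k)!$ placements of the points, determines one tree diagram.

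Vertices at even depth are $(\mathsf a,\mathsf v)$-cycles and have weight one. A vertex at odd depth with $m-1$ children is a $(\mathsf u,\mathsf a)$-cycle and has weight $\hat\kappa_m$. With $z$ marking edges, the generating function of these weighted plane trees satisfies

$$q=\Big(1-\sum_m\hat\kappa_mz^mq^{m-1}\Big)^{-1}.$$

This is the equation $q=\hat\varphi(zq)$, whose solution has coefficients $\hat\mu_k$. ∎

**Lemma 3.** *For any two diagrams, $\operatorname{dist}(\mathsf a,\mathsf a')\le\xi+\xi'+\delta_v$.*

*Proof.* Let $h=\#(\mathsf a,\mathsf a')$. Apply (F3) to the components of $(\mathsf a,\mathsf a',\mathsf v)$ and of $(\mathsf u,\mathsf a,\mathsf u',\mathsf a')$. Both are refined by the $(\mathsf a,\mathsf a')$-cycles, so $\#(\mathsf a,\mathsf a',\mathsf v)\le h+1-\beta$. By (F2),

$$\#(\mathsf a,\mathsf v)+\#(\mathsf a',\mathsf v)\le N+h+2-2\beta .$$

By (F1), $\#(\mathsf a',\mathsf v)\ge\#(\mathsf a',\mathsf v')-\delta_v$. The left side is therefore at least $2N+2-2\beta-\xi-\xi'-\delta_v$. Rearranging gives $N-h\le\xi+\xi'+\delta_v$. ∎

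**Lemma 4.** *For large $d$ and every $k$ with $C(k+1)^4<r$,*

$$\Gamma_k\le\frac{r^2}d\,\hat\mu_k\Big(1-\frac{C(k+1)^4}r\Big)^{-4}.$$

*Proof.* Let $\Delta=\delta_u+\delta_v+\xi+\xi'$. We associate a tree diagram with each pair $(\sigma,\sigma')$.

*Reduction to a tree.* If $\mathcal H(\sigma)$ contains a cycle, choose an edge $\{p,p'\}\in\mathsf a$ on it by a fixed rule. Its $(\mathsf u,\mathsf a)$-cycle contains at least two $\mathsf a$-pairs, so $\{p,p'\}\notin\mathsf u$. Switch the $\mathsf u$-pairs $\{p,\mathsf u(p)\}$ and $\{p',\mathsf u(p')\}$ to $\{p,p'\}$ and $\{\mathsf u(p),\mathsf u(p')\}$.

In $\mathcal H$, this moves one end of the chosen edge to a new leaf. The graph stays connected because the edge was not a bridge. After $N+1-\#(\mathsf u,\mathsf a)-\#(\mathsf a,\mathsf v)\le\xi$ such switches, we reach a tree diagram $\sigma^\star=(\mathsf u^\star,\mathsf a,\mathsf v)$. It satisfies $\#(\mathsf u^\star,\mathsf a)=\beta+\xi$, and its cycles $b^\star$ refine the cycles $b$.

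*Number of preimages.* Fix $\sigma^\star$ and the four defects. Then $\mathsf u$ is within distance $\xi$ of $\mathsf u^\star$, $\mathsf u'$ is within $\delta_u$ of $\mathsf u$, and $\mathsf v'$ is within $\delta_v$ of $\mathsf v$. By Lemma 3, $\mathsf a'$ is within $\xi+\xi'+\delta_v$ of $\mathsf a$. These radii sum to at most $2\Delta$. By (F1), at most $N^{4\Delta}$ pairs $(\sigma,\sigma')$ give this tree and these defects.

*Comparison of weights.* For a component $B$, set

$$\eta_B=\delta_u(B)+\big(\#\{b^\star\subseteq B\}-1\big)+\big(\#\{b'\subseteq B\}-1\big).$$

By (S12), $\sum_B\eta_B\le\delta_u+\xi+\xi'\le\Delta$. If $\eta_B=0$, then $B$ is a single cycle of each of the types $b$, $b'$ and $b^\star$, and $\phi(B)=\hat\kappa_{|B|}$.

If $\eta_B\ge1$, then $B$ contains at most $2\eta_B$ cycles of each type. Using $t_{i,m}\le r_i\theta_{i1}^{2m}$ and $\hat\kappa_m\ge\hat\Lambda^m/C$, we get

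$$\phi(B)\le C^{\eta_B}\hat\Lambda^{|B|},\qquad\prod_{b^\star\subseteq B}\hat\kappa_{|b^\star|}\ge C^{-\eta_B}\hat\Lambda^{|B|}.$$

Altogether, $\prod_B\phi(B)\le C^\Delta\prod_{b^\star}\hat\kappa_{|b^\star|}$.

*Conclusion.* Insert these bounds in (S11), use $d\ge r$, and sum over $\sigma^\star$ by Lemma 2. Each choice of defects contributes at most $(r^2/d)\hat\mu_k(CN^4/r)^\Delta$. Summing the four geometric series proves the lemma. ∎

### B.3 Proof of Theorem 2

**Upper bounds.** For $D=o(r^{1/4})$, (S10) and Lemma 4 give

$$\frac dr\operatorname{Corr}_{\le D}^2\le(1+o(1))\sum_{k\le D/2}\hat\mu_k .$$

For each fixed $k$ we have $\hat\mu_k\to\mu_k$, which proves the upper bound in (a).

If $\rho<1$, let $y$ attain the minimum in (2). For large $d$, $\hat\varphi(y)/y\le(1+\rho)/2<1$. The first inequality in (4), applied to the hatted quantities, then bounds $\hat\mu_k$ by a fixed summable sequence. Dominated convergence proves the upper bound in (b).

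**Lower bounds.** Fix $D$ and put $q_D=\sum_{k\le D/2}\mu_k$. Consider

$$f(X)=\sum_{0\le k\le D/2}\mathbb E_GF_k(X+\mathrm iG),$$

a real polynomial of degree at most $D$. Condition on the signal and repeat Steps 2–4 of Lemma 1 with $\tau=1$. Exact averaging over $G$ corresponds to the case $h\ne h'$ of (S4).

Terms of different degrees in the noise are orthogonal, and those of positive degree have mean zero. So the conditional mean of $f$ is $\sum_kF_k(S)$. By (S6), the pure noise terms and $F_0=I_d$ together have second moment $(q_D+o(1))d$. By (S5) and the rank bound on $F_k(S)$, all other terms have second moment $O(r)$.

The constants in these last bounds, and the bound on $\|F_k(S)\|$ given by the same argument, are polynomials in $\max_i\|S_i\|$ and $\|r^{-1}\sum_iK_i\|$. By (S8), these two quantities and $\|\tilde P\|$ have bounded moments of every order under the prior. We may therefore average over the prior. Since (S3) holds in probability,

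$$\mathbb E\|f\|_F^2=(q_D+o(1))d,\qquad\mathbb E\langle f,\tilde P\rangle=(q_D+o(1))r .$$

Hence $\liminf(d/r)\operatorname{Corr}_{\le D}^2\ge q_D$, which completes (a). Monotonicity in $D$ completes (b). ∎

## Appendix C. Proof of Proposition 1

Here constants depend only on the bounds in the proposition. Write $W_i=WQ_i$, and define

$$\mathcal E=\sum_i\Big(\|X_iW_i\|_F^2-\|S_iW_i\|_F^2-\frac{r_in_i}d\Big).$$

For fixed $(W,Q_1,\dots,Q_M)$, this is the sum of two terms. The first is a centered Gaussian with variance at most $CM/d$. The second is $1/d$ times a centered chi-square variable with at most $CMd$ degrees of freedom. For $0<\varepsilon<1$, Bernstein's inequality gives

$$\mathbb P(|\mathcal E|>\varepsilon M)\le4e^{-\varepsilon^2Md/C}.$$

The set $\mathbb O(a,b)$ has an $\varepsilon$-net in operator norm of size at most $(3/\varepsilon)^{ab}$. The product of the nets for $W$ and the $Q_i$ has logarithmic size $O(dr+Mr)=o(Md)$. So with probability tending to one, $|\mathcal E|\le\varepsilon M$ on the whole net.

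Moving to a nearest net point changes $\mathcal E$ by at most $C\varepsilon\sum_i(\|X_i\|^2+\|S_i\|^2)$, which has expectation at most $C\varepsilon M$. Since $\varepsilon$ is arbitrary, $\sup|\mathcal E|=o_{\mathbb P}(M)$.

Comparing the maximizer with the feasible point $(V,R_1,\dots,R_M)$ now gives

$$\sum_i\|S_i\hat V_{\rm ex}\|_F^2\ge\sum_i\|S_i\|_F^2-o_{\mathbb P}(M).$$

Therefore

$$c_0M\big(1-\operatorname{perf}(\hat V_{\rm ex})\big)\le\Big\langle\sum_iS_i^\top S_i,\ I-\hat V_{\rm ex}\hat V_{\rm ex}^\top\Big\rangle=o_{\mathbb P}(M).\qquad∎$$
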